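\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{$\ell_q$-optimization thresholds for linear systems\\ with dependent coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

Stojnic \cite{S1} bounded from below the sectional, strong, and weak thresholds at which $\ell_q$-minimization, $0\le q\le1$, finds the sparse solution of an under-determined Gaussian system. We show that the coefficients of an equation need be neither Gaussian nor independent. Let the rows of the matrix be i.i.d.\ and isotropic, with uniformly integrable squared marginals. Suppose that their quadratic forms obey a weak law of large numbers, which is the usual hypothesis of the Marchenko--Pastur theorem. Then, for every $q$ and every aspect ratio, each of the three thresholds is at least the \emph{true} Gaussian threshold, and the failure probability below it is exponentially small. The thresholds coincide with the Gaussian ones if the smallest singular value is of order $\sqrt n$. The result covers all isotropic log-concave rows, rank-one tensor rows, and rows of $4$-wise independent signs, for which the whole matrix uses $O(n\log n)$ random bits. The proof extends Gordon's escape theorem to these matrices and to arbitrary sets. For that extension, the hypothesis on quadratic forms is also necessary.

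\vspace*{0.2in}\noindent{\bf Index Terms: sparse recovery; $\ell_q$-minimization; universality; dependent coefficients.}

\section{Introduction}

Our subject is the recovery of a vector $x\in\R^n$ with at most $k$ nonzero entries from
\begin{equation}
y=Ax,
\end{equation}
where $A$ is a random $m\times n$ matrix. We work in the linear regime $m=\lfloor\alpha n\rfloor$, $k=\lfloor\beta n\rfloor$, with $0<\alpha<1$ and $\beta$ fixed. The letter $G$ always denotes an $m\times n$ matrix with i.i.d.\ standard normal entries, and $g$ a standard normal vector. We write $\|\cdot\|$ for the Euclidean and operator norms. An event has \emph{overwhelming probability} if its complement has probability at most $e^{-cn}$ for some $c>0$ and all large $n$.

Searching directly for the sparsest solution is a combinatorial problem. We recall its two usual relaxations, paying attention to what is known when $A\ne G$.

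\subsection{$\ell_1$-minimization}

Cand\`es, Romberg, and Tao \cite{CRT} and Donoho \cite{D1} showed that the solution of least $\ell_1$ norm can equal $x$ for sparsities proportional to $n$. For $A=G$, Donoho \cite{D2} found the exact threshold for a fixed signal and gave bounds for uniform recovery. Stojnic \cite{S0} obtained results of both kinds from Gordon's theorem \cite{Gor}.

Experiments \cite{DT} suggested that these thresholds hardly depend on the law of $A$. For independent entries and a fixed signal, this was proved by Bayati, Lelarge, and Montanari \cite{BLM}. Oymak and Tropp \cite{OT} extended Gordon's bound to independent symmetric entries under a moment condition, for sets that need not be convex.

Less is known when the entries of a row are dependent. Small-ball arguments \cite{LM} give the right order of $m$, but not the constant. Abbasi, Salehi, and Hassibi \cite{ASH} obtain the Gaussian constant under moment conditions on quadratic forms of the rows, for a convex penalty and a fixed signal. Montanari and Saeed \cite{MS} allow non-convex problems, but require the marginal of a row to be nearly normal in every admissible direction. These two papers and \cite{OT} are the closest to ours.

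\subsection{$\ell_q$-minimization}

The second relaxation is
\begin{equation}
\min\ \|x'\|_q^q\quad\mbox{subject to}\quad Ax'=y. \label{lq}
\end{equation}
We take $0<q\le1$ and treat $q=0$ in Section \ref{sec:special}. We say that $x$ is \emph{recovered} if it is the unique minimizer of (\ref{lq}). There are three kinds of task:
\begin{itemize}
\item \emph{sectional}: recover all vectors supported in a given set of size $k$;
\item \emph{strong}: recover all $k$-sparse vectors;
\item \emph{weak}: recover a given $k$-sparse vector.
\end{itemize}
The thresholds $\beta^{(q)}_{sec}(A)$, $\beta^{(q)}_{str}(A)$, $\beta^{(q)}_{weak}(A)$ are the suprema of those $\beta$ for which the failure probability tends to zero, uniformly over the given set or vector. All three are at most $\alpha$. Indeed, if $k>m$ and $x$ is the indicator of a $k$-set, some nonzero $w\in\ker A$ is supported in that set, and $\|x+rw\|_q^q+\|x-rw\|_q^q\le2\|x\|_q^q$ for small $r$.

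Theorems 3, 5, and 8 of \cite{S1} give lower bounds on the three thresholds of $G$, and \cite{S2} raises these bounds. Wang, Xu, and Tang \cite{WXT} study Gaussian thresholds as well, with sharp results as $\alpha\to1$. We weaken the assumption on the matrix as follows.

Call $A$ \emph{admissible} if its rows are i.i.d.\ copies of a vector $a\in\R^n$ such that $\E aa^T=I$ and
\begin{align}
\tau(R)&:=\sup_n\sup_{\|v\|=1}\E\big[(a^Tv)^2;\,|a^Tv|>R\big]\longrightarrow0\qquad(R\to\infty),\tag{U}\\
\delta_n&:=\frac1n\sup_{M=M^T,\ \|M\|\le1}\E\,\big|a^TMa-\tr M\big|\longrightarrow0\qquad(n\to\infty).\tag{Q}
\end{align}
Condition (Q) is the standard hypothesis for the Marchenko--Pastur law \cite{BZ,PP,Yas}. Conditions close to (U) and (Q) are known to determine the lower edge of the spectrum \cite{CT}. Call $A$ \emph{well conditioned} if, for some $c>0$, its $m$-th singular value is at least $c\sqrt n$ with probability tending to one.

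We prove that every admissible $A$ satisfies
\begin{equation}
\beta^{(q)}_{sec}(A)\ge\beta^{(q)}_{sec}(G),\qquad
\beta^{(q)}_{str}(A)\ge\beta^{(q)}_{str}(G),\qquad
\beta^{(q)}_{weak}(A)\ge\beta^{(q)}_{weak}(G),\label{main}
\end{equation}
with equality when $A$ is well conditioned. Below the Gaussian thresholds, success has overwhelming probability. The right-hand sides are the true thresholds, so (\ref{main}) transfers the bounds of \cite{S1,S2} and any improvement of them. We use no convexity, no independence inside a row, and no normal approximation of the marginals. To our knowledge, the sectional and strong statements are new for dependent coefficients even when $q=1$.

Section \ref{sec:sec} develops the method and applies it to the sectional threshold. It also gives examples and shows that the hypotheses cannot be dropped. Sections \ref{sec:str} and \ref{sec:weak} adapt the argument to the strong and weak thresholds, and Section \ref{sec:conc} concludes.

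\section{$\ell_q$-minimization sectional threshold}\label{sec:sec}

\subsection{Sectional threshold preliminaries}

For a set $K$ of indices put
\[
\Psi_K(w)=n^{q/2-1}\Big(\sum_{i\in K}|w_i|^q-\sum_{i\notin K}|w_i|^q\Big).
\]
The following criterion is classical; see \cite{GN} and \cite[Theorem 1]{S1}.

\begin{theorem}[Fixed support]\label{thm:nsp}
All vectors supported in $K$ are recovered if and only if $\Psi_K(w)<0$ for every unit vector $w\in\ker A$.
\end{theorem}
\begin{proof}
If $x$ is supported in $K$, subadditivity of $|\cdot|^q$ gives $\|x+w\|_q^q-\|x\|_q^q\ge-n^{1-q/2}\Psi_K(w)$. Conversely, if $Aw=0$ and $\Psi_K(w)\ge0$, then $-w_{K^c}$ has the same image as $w_K$ and no larger cost.
\end{proof}

We therefore have to show that $\ker A$ misses a non-convex subset of the unit sphere $S^{n-1}$. For $S\subset S^{n-1}$ and a matrix $B$, let
\[
\sigma(B,S)=\inf_{w\in S}\|Bw\|,\qquad w_D(S)=\E\sup_{w\in S}g^Tw .
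\]

\begin{theorem}[Gordon \cite{Gor}]\label{thm:gordon}
For nonempty $S\subset S^{n-1}$, one has $\E\,\sigma(G,S)\ge\sqrt{m-1}-w_D(S)$.
\end{theorem}

We also use some standard facts. The function $\sigma(G,S)$ is $1$-Lipschitz in the entries of $G$, so it is sub-Gaussian about its mean with variance proxy $1$. One has $\E\|G\|\le2\sqrt n$. With overwhelming probability, all $m$ singular values of $G$ lie in $[\frac12(1-\sqrt\alpha)\sqrt n,\,3\sqrt n]$.

\subsection{Escape through a mesh with dependent coefficients}

In this subsection $A$ is admissible. Multiplying its rows by independent random signs changes neither $\|Aw\|$ nor the hypotheses, so we assume that $a$ is symmetric.

The difficulty is that $a^Tw$ can be far from normal for many $w$. We will cut the sphere into $e^{o(n)}$ pieces, on each of which $a$ behaves like a Gaussian vector except along a single direction $u$. That direction is harmless, because only the length of $Au$ will matter.

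The departure from normality is measured by
\[
\chi(\xi)=\E\cos(a^T\xi),\qquad V(\xi)=\nabla\chi(\xi)+\chi(\xi)\,\xi .
\]
Note that $\nabla(e^{\|\xi\|^2/2}\chi)=e^{\|\xi\|^2/2}V$, so $V\equiv0$ in the Gaussian case. Isotropy gives $\|\E[af]\|\le(\E f^2)^{1/2}$ for any random variable $f$. Hence $\|\nabla\chi\|\le1$ and $\|V(\xi)\|\le1+\|\xi\|$.

We first show that the range of $V$ has small entropy. Low complexity of a set of gradients is an idea from nonlinear large deviations \cite{CD,Eld}. The counting device below comes from the usual proof of the dual Sudakov inequality \cite[Section 3.3]{LT}. Related Gaussian smoothing arguments for tensors appear in \cite{Lat,AA}. For $s>0$, let $z\sim N(0,s^2I/n)$.

\begin{lemma}\label{lem:pack}
Let $X$ be a set of vectors of length at most $L$. If there are disjoint Borel sets $\Omega_\xi$, $\xi\in X$, with $\Pb(\xi+z\in\Omega_\xi)\ge\frac12$, then $|X|\le4e^{nL^2/s^2}$.
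\end{lemma}
\begin{proof}
The density of $\xi+z$ with respect to the law of $z$ has second moment $e^{n\|\xi\|^2/s^2}$. By Cauchy--Schwarz, $\frac14\le e^{nL^2/s^2}\,\Pb(z\in\Omega_\xi)$. Sum over $\xi\in X$.
\end{proof}

\begin{lemma}\label{lem:entropy}
For fixed $L,\eta>0$, the set $\{V(\xi):\|\xi\|\le L\}$ has an $\eta$-net of cardinality $e^{o(n)}$.
\end{lemma}
\begin{proof}
Fix $s$. We claim that
\begin{equation}
\sup_{\|\xi\|\le L}\E\big\|e^{s^2/2}V(\xi+z)-V(\xi)\big\|^2\longrightarrow0.\label{smooth}
\end{equation}
Put $\omega=\exp(-s^2\|a\|^2/2n)$. Integrating over $z$, with one Gaussian integration by parts, gives
\[
\E V(\xi+z)=-\E[\omega\,a\sin(a^T\xi)]+\E[\omega\cos(a^T\xi)]\,\xi+\frac{s^2}n\,\E\nabla\chi(\xi+z).
\]
Consequently,
\[
\big\|e^{s^2/2}\E V(\xi+z)-V(\xi)\big\|\le(1+L)\big(\E(e^{s^2/2}\omega-1)^2\big)^{1/2}+e^{s^2/2}s^2/n .
\]
This tends to zero, since $0\le\omega\le1$ and $\|a\|^2/n\to1$ in probability by (Q).

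For the variance, the Jacobian of $V$ at $\xi$ is
\[
H(\xi)+\xi\,\nabla\chi(\xi)^T,\qquad H(\xi)=-\E\big[(aa^T-I)\cos(a^T\xi)\big].
\]
For every $\xi\in\R^n$ we have $\|H(\xi)\|\le2$. By (Q), $|\tr(MH(\xi))|\le n\delta_n$ for all symmetric $M$ with $\|M\|\le1$. Thus the nuclear norm of $H(\xi)$ is at most $n\delta_n$, and $\|H(\xi)\|_F^2\le2n\delta_n$. The Gaussian Poincar\'e inequality now gives
\[
\E\|V(\xi+z)-\E V(\xi+z)\|^2\le\frac{s^2}n\big(4n\delta_n+2L^2+2s^2\big)\longrightarrow0,
\]
and (\ref{smooth}) follows.

Let $X$ be a set of points in the ball of radius $L$ whose images under $V$ are at mutual distance at least $\eta$. The sets
\[
\Omega_\xi=\{\zeta:\ \|e^{s^2/2}V(\zeta)-V(\xi)\|<\eta/2\},\qquad\xi\in X,
\]
are disjoint. By (\ref{smooth}), they satisfy the hypothesis of Lemma \ref{lem:pack} for large $n$. So $|X|\le4e^{nL^2/s^2}$ for large $n$, and $s$ is arbitrary. A maximal $X$ supplies the net.
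\end{proof}

For a vector $u$ that is either a unit vector or zero, define
\[
a_u=(a^Tu)u+(I-uu^T)g,\qquad A_u=(Au)u^T+G(I-uu^T),
\]
with $g$ and $G$ independent of $a$ and $A$. The rows of $A_u$ are i.i.d.\ copies of $a_u$. This vector is symmetric and isotropic, and it satisfies (U) uniformly in $u$.

\begin{lemma}\label{lem:pieces}
There are sequences $\eta_n\to0$ and $L_n\to\infty$ with the following property for all large $n$. Every finite subset of $S^{n-1}$ can be partitioned into at most $e^{\eta_nn}$ pieces $\C$, each having a vector $u$ as above, such that
\begin{equation}
\big|\E\cos(a^T\xi)-\E\cos(a_u^T\xi)\big|\le\eta_n\label{cf}
\end{equation}
whenever $\xi=\sum_jt_jw_j$ with $w_j\in\C$ and $\sum_j|t_j|\le L_n$.
\end{lemma}
\begin{proof}
Fix $L$ and $\eta$, let $v_1,\dots,v_N$ be the net of Lemma \ref{lem:entropy}, and put $p(d)=\max_j|v_j^Td|$. For each fixed $s$,
\[
\E\,p(z)\le s(1+L)\sqrt{2\log(2N)/n}\longrightarrow0 .
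\]
Apply Lemma \ref{lem:pack} to the sets $w+\{p<\eta/2\}$. It shows that a subset of $S^{n-1}$ which is $\eta$-separated in the seminorm $p$ has $e^{o(n)}$ points. So the sphere splits into $e^{o(n)}$ cells of $p$-diameter at most $2\eta$. Put
\[
\|d\|_*=\sup_{\|\xi\|\le L}|d^TV(\xi)|\le p(d)+\eta\|d\| .
\]
Then $\|w-w'\|_*\le4\eta$ whenever $w,w'$ lie in the convex hull of one cell.

Let $F$ be the part of the given finite set inside one cell, and let $w_0$ be the shortest vector in the convex hull of $F$. Set $u=w_0/\|w_0\|$, or $u=0$ if $w_0=0$. Every $w\in F$ has $w^Tu\ge\|w_0\|$. Remove from $F$ the piece
\[
\C=\{w\in F:\ w^Tu\le\|w_0\|+\eta\}
\]
and repeat with the rest. The length of the shortest vector grows by at least $\eta$ at each step, so there are at most $1+1/\eta$ steps. For $w\in\C$,
\[
\|w-(w^Tu)u\|_*\le\|w-w_0\|_*+\eta\|u\|_*\le(5+L)\eta .
\]

Now let $\xi=\sum t_jw_j$ with $w_j\in\C$ and $\sum|t_j|\le L$, and put $\xi_0=(\xi^Tu)u$. The segment from $\xi_0$ to $\xi$ lies in the ball of radius $L$, and $\|\xi-\xi_0\|_*\le L(5+L)\eta$. Integrating $\nabla(e^{\|\cdot\|^2/2}\chi)$ along this segment gives
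\[
\big|e^{\|\xi\|^2/2}\chi(\xi)-e^{\|\xi_0\|^2/2}\chi(\xi_0)\big|\le e^{L^2/2}L(5+L)\eta .
\]
Since $\E\cos(a_u^T\xi)=\chi(\xi_0)e^{(\|\xi_0\|^2-\|\xi\|^2)/2}$, the same bound holds for the left side of (\ref{cf}). It can be made arbitrarily small for each fixed $L$, while the number of pieces stays $e^{o(n)}$. A diagonal argument produces $\eta_n$ and $L_n$.
\end{proof}

Next we exchange the rows one at a time. This is Lindeberg's method, in a form close to that of \cite{MS}. For $0<T\le\infty$ and a matrix $B$ with rows $b_i^T$, let
\[
\ell(t)=\min(t^2,T^2),\qquad Z_T(B,S)=\inf_{w\in S}\sum_{i=1}^m\ell(b_i^Tw).
\]

\begin{lemma}\label{lem:swap}
Fix $T\in(0,\infty]$ and $D>1$. Uniformly over the pieces $\C$ of Lemma \ref{lem:pieces} with $|\C|\le D^n$,
\[
\E Z_T(A,\C)-\E Z_T(A_u,\C)=o(n).
\]
\end{lemma}
\begin{proof}
Fix $r$ and a bounded continuous $f:\R^r\to\R$. Uniformly over the pieces and over $w_1,\dots,w_r\in\C$,
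\begin{equation}
\E f(a^Tw_1,\dots,a^Tw_r)-\E f(a_u^Tw_1,\dots,a_u^Tw_r)\longrightarrow0.\label{joint}
\end{equation}
Indeed, the two random vectors are tight, and by (\ref{cf}) their limits along any common subsequence have the same characteristic function.

Fix $\lambda>0$. The quantity $Z_T(B,\C)$ differs by at most $n\lambda^{-1}\log D$ from
\[
-\frac1\lambda\log\sum_{w\in\C}\exp\Big(-\lambda\sum_i\ell(b_i^Tw)\Big).
\]
Replace one row $a$ by $a_u$ and condition on all other rows. The expectation of the last display changes by
\[
\frac1\lambda\big(\E\log\Gamma(a)-\E\log\Gamma(a_u)\big),\qquad\Gamma(b)=\int e^{-\lambda\ell(b^Tw)}\,d\pi(w),
\]
where $\pi$ is a probability measure on $\C$ determined by the other rows.

Writing $\Gamma^r$ as an $r$-fold integral and using (\ref{joint}), we get $\E\Gamma(a)^r-\E\Gamma(a_u)^r\to0$ uniformly in $\pi$. By polynomial approximation, the same holds for any continuous function of $\Gamma\in[0,1]$, in particular for $\min(-\log\Gamma,R)$. Two applications of Jensen's inequality give, for $b=a$ or $b=a_u$,
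\[
\E\big(-\log\Gamma(b)-R\big)_+\le\sup_{\|w\|=1}\E\big(\lambda(b^Tw)^2-R\big)_+ .
\]
By (U), this tends to zero uniformly as $R\to\infty$. So each exchange costs $o(1)$, and all $m$ exchanges cost $o(n)$. Finally let $\lambda\to\infty$.
\end{proof}

It remains to compare $A_u$ with $G$. Let $Y=Au$; if $u=0$, then $A_u=G$ and the terms involving $Y$ below are omitted. For a set $J$ of rows and a unit vector $v\in\R^J$, consider
\[
\varphi(\rho)=\E\min_{w\in\C}\big\|\rho\,(u^Tw)v+G_J(I-uu^T)w\big\| .
\]
This function is $1$-Lipschitz, and by rotation invariance it does not depend on $v$. We have
\[
\E[\sigma((A_u)_J,\C)\mid Y]=\varphi(\|Y_J\|),\qquad\E\,\sigma(G_J,\C)=\E\,\varphi(\|G_Ju\|).
\]
Since $\E\big|\|G_Ju\|-\sqrt{|J|}\big|\le1$, it follows that
\begin{equation}
\Big|\E[\sigma((A_u)_J,\C)\mid Y]-\E\,\sigma(G_J,\C)\Big|\le\Big|\|Y_J\|-\sqrt{|J|}\Big|+1.\label{rot}
\end{equation}
Given $Y$, the variable $\sigma((A_u)_J,\C)$ is sub-Gaussian with variance proxy $1$. The law of large numbers for uniformly integrable variables gives, uniformly in $u$,
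\begin{equation}
\E(\|Y\|-\sqrt m)^2\le\E\big|\|Y\|^2-m\big|=o(n).\label{lln}
\end{equation}

These estimates lead to the following extension of Gordon's theorem.

\begin{theorem}[Escape through a mesh, dependent coefficients]\label{thm:mesh}
Let $A$ be admissible. For every $\epsilon>0$ there is $c>0$ such that, for all large $n$ and every nonempty $S\subset S^{n-1}$,
\begin{align}
\Pb\big(\sigma(A,S)\le\E\,\sigma(G,S)-\epsilon\sqrt n\big)&\le e^{-cn},\label{low}\\
\E\,\sigma(A,S)&\le\E\,\sigma(G,S)+\epsilon\sqrt n.\label{up}
\end{align}
\end{theorem}
\begin{proof}
Fix a small $\theta\in(0,\alpha)$ and put $T=1/\theta$. Let $S_0\subset S$ be a $\theta^2$-net of $S$ with at most $(3/\theta^2)^n$ points, and partition it by Lemma \ref{lem:pieces}. Write $\mu=\E\,\sigma(G,S)$. All error terms below are uniform in $S$ and in the piece $\C$.

\emph{Lower bound on one piece.} Let $J$ range over the sets of rows whose complement has size $\lfloor\theta n\rfloor$, and put
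\[
X=\min_J\sigma((A_u)_J,\C).
\]
The omitted rows of $G$ are independent of a minimizer for $G_J$, so $\E\,\sigma(G_J,\C)\ge\mu-\sqrt{\theta n}$. Splitting the entries of $Y$ at the level $\theta^{-1/4}$ gives
\[
\E\max_J\|Y_{J^c}\|^2\le\big(\sqrt\theta+\tau(\theta^{-1/4})\big)n .
\]
There are at most $(e/\theta)^{\theta n}$ sets $J$. Hence (\ref{rot}), (\ref{lln}), and the sub-Gaussian maximal inequality give
\[
\E X\ge\mu-\Big(2\sqrt\theta+\big(\sqrt\theta+\tau(\theta^{-1/4})\big)^{1/2}+\sqrt{2\theta\log(e/\theta)}+o(1)\Big)\sqrt n .
\]

Let $Z=Z_T(A_u,\C)$. At a minimizer defining $Z$, at most $Z/T^2$ terms are truncated. Since $\E Z\le n$, this number exceeds $\theta n$ with probability at most $\theta$. Outside that event, $\sqrt Z\ge X$. As $\E X^2\le n$, we obtain $\E\sqrt Z\ge\E X-\sqrt{\theta n}$. Together with Lemma \ref{lem:swap}, this gives
\begin{equation}
\E Z_T(A,\C)\ge\big(\mu-\varepsilon(\theta)\sqrt n\big)_+^2-o(n),\label{piece}
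\end{equation}
where $\varepsilon(\theta)\to0$ as $\theta\to0$.

\emph{Lower bound on $S$.} Changing one row of $A$ changes $Z_T(A,\cdot)$ by at most $T^2$. By McDiarmid's inequality, each $Z_T(A,\C)$ is sub-Gaussian with variance proxy $O(n)$. There are $e^{o(n)}$ pieces, so (\ref{piece}) remains valid with $S_0$ in place of $\C$.

Symmetrization and contraction \cite[Chapter 4]{LT} give, with independent random signs $\varsigma_i$,
\[
\E\sup_{\|v\|\le1}\sum_i|a_i^Tv|\le m+2\,\E\Big\|\sum_i\varsigma_ia_i\Big\|\le3n .
\]
The function $\ell$ is $2T$-Lipschitz, so $\E Z_T(A,S)\ge\E Z_T(A,S_0)-6\theta n$. Apply McDiarmid's inequality once more. For large $n$, with probability at least $1-e^{-2\theta^6n}$,
\[
\sigma(A,S)^2\ge Z_T(A,S)\ge\big(\mu-\varepsilon(\theta)\sqrt n\big)_+^2-8\theta n .
\]
A small enough $\theta$ gives (\ref{low}).

\emph{Upper bound.} We have $\E\,\sigma(G,S_0)\le\mu+2\theta^2\sqrt n$. By the maximal inequality, some piece satisfies
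\[
\E\,\sigma(G,\C)\le\mu+2\theta^2\sqrt n+\sqrt{2\eta_nn}.
\]
Use (\ref{rot}) with $J$ the set of all rows, (\ref{lln}), and the bound $1$ on the conditional variance. They show that $\E\,\sigma(A_u,\C)^2\le(\E\,\sigma(G,\C))^2+o(n)$. Lemma \ref{lem:swap} with $T=\infty$ gives the same bound for $\E\,\sigma(A,\C)^2$. Since $\sigma(A,S)\le\sigma(A,\C)$, we obtain (\ref{up}).
\end{proof}

\subsection{Sectional threshold computation}

Theorem \ref{thm:mesh} has an error $\epsilon\sqrt n$. To reach the true Gaussian threshold, we must show that a small change of $\beta$ absorbs it. We start with a standard estimate.

\begin{lemma}\label{lem:spread}
For $b>0$ there is $\kappa>0$ such that, given any $2^n$ subspaces of dimension at most $m-bn$, with overwhelming probability $\|Gv\|\ge\kappa\sqrt n\|v\|$ on their union. If $\beta<\alpha$, there is $c_0>0$ such that, with overwhelming probability, every unit vector in $\ker G$ has at least $k+c_0n$ entries of modulus at least $c_0/\sqrt n$.
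\end{lemma}
\begin{proof}
For a unit vector $v$ we have $\Pb(\|Gv\|\le4\kappa\sqrt n)\le(C\kappa)^m$, with $C=C(\alpha)$. A union bound over $\kappa$-nets of the unit spheres of the subspaces gives
\[
2^n(3/\kappa)^{m-bn}(C\kappa)^m\le e^{-n}
\]
for small $\kappa$. The first claim follows from this and $\|G\|\le3\sqrt n$.

Apply it to the coordinate subspaces of dimension $j=\lceil(\alpha+\beta)n/2\rceil$. Let $w\in\ker G$ be a unit vector and let $I$ index its $j$ largest entries in modulus. Then $\kappa\|w_I\|\le3\|w_{I^c}\|$, and so $\|w_{I^c}\|\ge\kappa/(3+\kappa)$. Each entry in $I$ has modulus at least $\|w_{I^c}\|/\sqrt n$.
\end{proof}

We arrange the rest of the argument so that it serves all three thresholds. Call $\Psi$ a \emph{test function} for a recovery task if:
\begin{itemize}
\item $|\Psi(w)-\Psi(w')|\le\|w-w'\|^q$ for all $w,w'$;
\item failure of the task implies that some unit kernel vector has $\Psi\ge0$;
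\item a unit kernel vector with $\Psi>0$ implies failure.
\end{itemize}
Since $\|d\|_q^q\le n^{1-q/2}\|d\|^q$, Theorem \ref{thm:nsp} shows that $\Psi_K$ is a test function for the sectional task. Put
\[
S(\Psi,t)=\{w\in S^{n-1}:\Psi(w)\ge t\},\qquad P(\Psi,t)=\Pb\big(\ker G\cap S(\Psi,t)\ne\emptyset\big).
\]
The property we need concerns only the Gaussian matrix.

\medskip\noindent{\bf (M)} For $0<\beta<\beta'<\alpha$ there is $t>0$ with the following property. For the test function $\Psi$ of any task of sparsity $k$, there is a task of the same kind and of sparsity $k'=\lfloor\beta'n\rfloor$ whose test function $\Psi'$ satisfies
\[
P(\Psi',t)\ge\tfrac12P(\Psi,-t)-o(1),
\]
uniformly in $\Psi$.

\begin{lemma}\label{lem:transfer}
Let $A$ be admissible. Suppose that one of the three kinds of task satisfies {\rm(M)}, and write $\beta_*$ for its threshold. If $\beta<\beta_*(G)$, then $A$ succeeds with overwhelming probability, uniformly over the tasks of sparsity $k$. If $A$ is well conditioned, then $\beta_*(A)=\beta_*(G)$.
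\end{lemma}
\begin{proof}
Suppose that the $m$-th singular value of a matrix $B$ is at least $c_1\sqrt n$. Let $w$ be a unit vector with $\|Bw\|\le\epsilon\sqrt n$, where $\epsilon<c_1$. Its normalized projection $w'$ onto $\ker B$ satisfies $\|w-w'\|\le2\epsilon/c_1$. Hence
\begin{equation}
\Psi(w')\ge\Psi(w)-(2\epsilon/c_1)^q.\label{proj}
\end{equation}

Let $\beta<\beta'<\beta_*(G)$. Then $P(\Psi',t)\to0$, and (M) gives $P(\Psi,-t)\to0$ uniformly in $\Psi$. If $S(\Psi,0)$ is empty, there is nothing to prove. Otherwise, apply (\ref{proj}) with $B=G$. For some $\epsilon=\epsilon(t,q,\alpha)>0$, it shows that $\sigma(G,S(\Psi,0))\ge\epsilon\sqrt n$ with probability tending to one. So the mean of this variable is at least $\epsilon\sqrt n/2$ for large $n$. By (\ref{low}), $\sigma(A,S(\Psi,0))\ge\epsilon\sqrt n/4$ with overwhelming probability, and then the task succeeds.

For the converse, we may assume $\beta_*(G)<\alpha$. Take any $\beta_*(G)<\beta<\beta'<\alpha$. Along a subsequence, there are tasks of sparsity $k$ with $P(\Psi,0)$ bounded away from zero. By (M), $P(\Psi',t)$ is bounded away from zero too. Gaussian concentration then forces $\E\,\sigma(G,S(\Psi',t))=O(1)$. By (\ref{up}), $\sigma(A,S(\Psi',t))/\sqrt n\to0$ in probability. If $A$ is well conditioned, (\ref{proj}) yields a unit vector in $\ker A$ with $\Psi'\ge t/2$, with probability tending to one along the subsequence. Thus $\beta_*(A)\le\beta'$.
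\end{proof}

We now check (M) for the sectional task. Put
\begin{equation}
t=c_0^{1+q}(\beta'-\beta)/9,\label{t}
\end{equation}
with $c_0$ from Lemma \ref{lem:spread}. Let $J$ be a uniformly random subset of $K^c$ of size $k'-k$, independent of $G$. Fix a realization of $G$ for which the second conclusion of Lemma \ref{lem:spread} holds, and a unit vector $w\in\ker G$. At least $c_0n$ indices outside $K$ have $|w_i|\ge c_0/\sqrt n$. By Chebyshev's inequality, $J$ contains at least $c_0(k'-k)/2$ of them with probability $1-o(1)$, uniformly in $w$. For large $n$, this implies
\begin{equation}
n^{q/2-1}\sum_{i\in J}|w_i|^q\ge3t.\label{gain}
\end{equation}
If $\Psi_K(w)\ge-t$, then (\ref{gain}) gives $\Psi_{K\cup J}(w)\ge5t$. Averaging over $J$, we find a deterministic $J$ with
\[
P(\Psi_{K\cup J},t)\ge P(\Psi_K,-t)-o(1).
\]
This proves (M), and we arrive at the sectional result.

\begin{theorem}[Sectional threshold, dependent coefficients]\label{thm:sec}
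Let $A$ be admissible, $0<q\le1$, and $\beta<\beta^{(q)}_{sec}(G)$. For any given set $K$ of size $k$, with overwhelming probability every vector supported in $K$ is the unique solution of its problem (\ref{lq}). If $A$ is well conditioned, then $\beta^{(q)}_{sec}(A)=\beta^{(q)}_{sec}(G)$.

The recovery statement also holds under the explicit condition of {\rm\cite[Theorem 3]{S1}},
\[
\inf_{\gamma>0,\ \nu\ge0}\big(\beta I^++(1-\beta)I^-+\gamma\big)<\sqrt\alpha,\qquad
I^\pm=\E\max_{v\ge0}\big(|h|v\pm\nu v^q-\gamma v^2\big),
\]
where $h$ is standard normal.
\end{theorem}
\begin{proof}
The first part follows from (M) and Lemma \ref{lem:transfer}. For the second, as in \cite{S1}, add $\nu\Psi_K(w)+\gamma(1-\|w\|^2)\ge0$ to $g^Tw/\sqrt n$ and maximize over each $\sqrt n|w_i|$ separately. This gives
\[
w_D(S(\Psi_K,0))/\sqrt n\le\beta I^++(1-\beta)I^-+\gamma+o(1).
\]
Now apply Theorems \ref{thm:nsp}, \ref{thm:gordon}, and \ref{thm:mesh}.
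\end{proof}

\subsection{Special cases}\label{sec:special}

The examples below apply equally to Sections \ref{sec:str} and \ref{sec:weak}. Two remarks help to check the hypotheses. First, (U) holds if the fourth moments of the marginals are uniformly bounded. Second, it suffices to check (Q) for orthogonal projections $\Pi$, because every symmetric contraction is a convex combination of matrices $2\Pi-I$.

\subsubsection{Four-wise independent signs}

If the entries of $a$ are $4$-wise independent uniform signs, then
\[
\E(a^Tv)^4\le3\|v\|^4,\qquad\operatorname{Var}(a^TMa)\le2\|M\|_F^2 .
\]
So $A$ is admissible, with $\delta_n\le\sqrt{2/n}$. There are explicit sample spaces of this kind with $O(n^2)$ points \cite{ABI}. Thus $O(n\log n)$ random bits suffice to reach the Gaussian thresholds.

\subsubsection{Log-concave rows}

Let $a$ be centered, isotropic, and log-concave. Its marginals have uniformly bounded fourth moments. If $\Pi$ has rank $j$, then $\Pi a$ is isotropic and log-concave in dimension $j$. Klartag's thin-shell theorem \cite{Kla} says that $\|\Pi a\|/\sqrt j\to1$ in probability as $j\to\infty$, uniformly over such laws. Since
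\[
\E\big|\|\Pi a\|^2-j\big|=2\,\E\big(j-\|\Pi a\|^2\big)_+,
\]
condition (Q) follows.

These matrices are also well conditioned. For a unit vector $v\in\R^m$, the vector $A^Tv$ is centered, isotropic, and log-concave. Its density is at most $C^n$ by the slicing theorem \cite{KL}, so $\Pb(\|A^Tv\|\le\epsilon\sqrt n)\le(C'\epsilon)^n$. Moreover, $\|A\|\le C\sqrt n$ with probability tending to one \cite{ALPT}. Since $\alpha<1$, the net argument of Lemma \ref{lem:spread} applies to $A^T$. The thresholds for log-concave rows therefore \emph{equal} the Gaussian ones.

\subsubsection{Rank-one rows}

Let $a=a'\otimes a''$, where the factors are independent and isotropic, satisfy (Q) in dimensions tending to infinity, and have marginals with fourth moments at most $C$. Conditioning on one factor at a time gives
\[
\E(a^Tv)^4\le C^2\|v\|^4,\qquad\delta_n\le\delta'+\delta'',
\]
where $\delta',\delta''$ are the quantities in (Q) for the factors. So $A$ is admissible, and the same holds for any fixed number of factors. For Gaussian factors, $a^T(v'\otimes v'')$ is a product of two normal variables. Normal approximation thus fails even in directions whose entries all have the same size.

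\subsubsection{$q=0$}

If $2\beta<\alpha$, apply Lemma \ref{lem:spread} and (\ref{low}) to the $2k$-sparse unit vectors. With overwhelming probability, every $k$-sparse vector is then the unique sparsest solution of its system. For a fixed $x$ and $\beta<\alpha$, use instead the subspaces spanned by $x$ and $k$ coordinate vectors. So admissible matrices attain the Gaussian $\ell_0$ thresholds $\alpha/2$, $\alpha/2$, and $\alpha$.

\subsubsection{Necessity of the hypotheses}

Neither hypothesis can be removed from (\ref{main}).
\begin{itemize}
\item Let $a=p^{-1/2}g$ with probability $p$, and $a=0$ otherwise. Then (U) holds, but the thresholds are at most $p\alpha$, which can be arbitrarily small.
\item Replace the last entry of $g$ by an independent variable equal to $\pm n$ with probability $n^{-2}/2$ each, and to zero otherwise. Then (Q) holds, but the last column of $A$ vanishes with probability tending to one. All three thresholds are zero.
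\end{itemize}
For Gordon's bound itself, (Q) is exactly the right condition.

\begin{theorem}[Necessity of (Q)]
Let $A$ have i.i.d.\ rows with $\E aa^T=I$ that satisfy {\rm(U)}. Then {\rm(Q)} holds if and only if, for every $\epsilon>0$ and every sequence of nonempty sets $S\subset S^{n-1}$,
\begin{equation}
\Pb\big(\sigma(A,S)\ge\sqrt m-w_D(S)-\epsilon\sqrt n\big)\longrightarrow1.\label{gor}
\end{equation}
\end{theorem}
\begin{proof}
Theorems \ref{thm:gordon} and \ref{thm:mesh} give one direction. Suppose that (\ref{gor}) holds and (Q) fails. Along a subsequence there are projections $\Pi$ of rank $j$ with $\E|\|\Pi a\|^2-j|\ge cn$, for a fixed $c\in(0,1)$. This forces $j\ge cn/2$.

The variable $\rho=\|\Pi a\|^2/j$ is uniformly integrable by (U), has mean $1$, and satisfies $\E|\rho-1|\ge c$. So we can fix $R$ such that
\[
\E[\rho^2;\rho\le R]\ge1+c^2/8,\qquad\sup_{\|u\|=1}\E[(a^Tu)^2;\rho>R]\le c^3/100 .
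\]
Averaging over an orthonormal basis of the range of $\Pi$, we find a unit vector $u$ in that range for which $b=(a^Tu)\mathbf 1_{\{\rho\le R\}}$ satisfies $\E b^2\|\Pi a\|^2\ge(1+c^2/8)j$. Since $b^2\le Rn$, condition (U) gives $\E b^4=o(n)$. With $Q=\Pi-uu^T$, we therefore have, for large $n$,
\begin{equation}
\Lambda:=\E\,b^2\|Qa\|^2\ge(1+c^2/10)j.\label{Lam}
\end{equation}
Let $v=\sum_ib_iQa_i$. Since $\E[(a^Tu)Qa]=0$, we have $\|\E\,bQa\|^2\le c^3/100$. Expanding the sums and using independence of the rows gives
\[
\E(Au)^T(Av)=m\Lambda,\qquad\E\|v\|^2\le m\Lambda(1+c^2/50),\qquad\E\|Av\|^2=O(n^3).
\]
Hence, for fixed $s>0$,
\begin{equation}
\E\|A(u-sv/n)\|\le\sqrt m-s\sqrt m\,\Lambda/n+O(s^2\sqrt n).\label{test}
\end{equation}

The unit vectors $w$ in the range of $\Pi$ with $\|Qw\|\le r$ form a set of width at most $r\sqrt j+1$. Apply (\ref{gor}) to these sets for $r$ in a finite grid in $[0,1]$, and refine the grid slowly. With probability tending to one,
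\[
\|A(u+d)\|\ge\sqrt m-\sqrt j\,\|d\|-o(\sqrt n)\quad\mbox{for all $d$ in the range of $Q$.}
\]
So the left side of (\ref{test}) is at least
\[
\sqrt m-\frac sn\sqrt{jm\Lambda(1+c^2/50)}-o(\sqrt n).
\]
For small $s$, this contradicts (\ref{Lam}) and (\ref{test}).
\end{proof}

\section{$\ell_q$-minimization strong threshold}\label{sec:str}

\subsection{Strong threshold preliminaries}

The support may now depend on the matrix. Put
\[
\Psi_k(w)=\max_{|K|=k}\Psi_K(w).
\]
By Theorem \ref{thm:nsp}, all $k$-sparse vectors are recovered exactly when $\Psi_k$ is negative on the unit vectors of $\ker A$. Taking a maximum preserves the H\"older bound, so $\Psi_k$ is a test function. Since Theorem \ref{thm:mesh} accepts arbitrary sets, no union bound over supports is needed.

\subsection{Strong threshold computation}

Take $t$ from (\ref{t}). Suppose that the second conclusion of Lemma \ref{lem:spread} holds and that a unit vector $w\in\ker G$ has $\Psi_k(w)\ge-t$. Let $K$ attain the maximum. The argument leading to (\ref{gain}) shows that some $J\subset K^c$ of size $k'-k$ satisfies (\ref{gain}). Hence
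\[
\Psi_{k'}(w)\ge\Psi_{K\cup J}(w)\ge5t,
\]
and so $P(\Psi_{k'},t)\ge P(\Psi_k,-t)-o(1)$.

\begin{theorem}[Strong threshold, dependent coefficients]
Let $A$ be admissible, $0<q\le1$, and $\beta<\beta^{(q)}_{str}(G)$. With overwhelming probability, every $k$-sparse vector is the unique solution of its problem (\ref{lq}). If $A$ is well conditioned, then $\beta^{(q)}_{str}(A)=\beta^{(q)}_{str}(G)$.
\end{theorem}
\begin{proof}
We have just verified (M), so Lemma \ref{lem:transfer} applies.
\end{proof}

In particular, the lower bound of \cite[Theorem 5]{S1}, its lifted version in \cite{S2}, and Donoho's bound \cite{D2} for $q=1$ hold for every admissible matrix.

\section{$\ell_q$-minimization weak threshold}\label{sec:weak}

\subsection{Weak threshold preliminaries}

For $q<1$, recovery of a fixed $x$ depends on the sizes of its entries, and a competing solution may lie at any distance from $x$. We include all distances in one function,
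\[
\Psi_x(w)=n^{q/2-1}\sup_{r>0}\ r^{-q}\big(\|x\|_q^q-\|x+rw\|_q^q\big).
\]
Subadditivity of $|\cdot|^q$ shows that $\Psi_x$ is finite and satisfies the H\"older bound. If $x$ is not recovered, the direction from $x$ to a competitor has $\Psi_x\ge0$. If a unit kernel vector has $\Psi_x(w)>0$, some $x+rw$ has smaller cost than $x$. Thus $\Psi_x$ is a test function.

\subsection{Weak threshold computation}

To check (M), we add a few very large entries to $x$. Let $K$ be a set of size $k$ containing the support of $x$. Take $t$ and the random set $J$ as in (\ref{t}) and (\ref{gain}). Let $\varsigma$ have independent uniform signs on $J$ and zeros elsewhere. For $N>0$, put $x'=x+N\varsigma$, which is $k'$-sparse.

Fix a realization of $G$ for which the second conclusion of Lemma \ref{lem:spread} holds and some unit vector $w\in\ker G$ has $\Psi_x(w)\ge-t$. Choose $r>0$ with
\[
n^{q/2-1}r^{-q}\big(\|x\|_q^q-\|x+rw\|_q^q\big)\ge-2t .
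\]
If $N\ge r$, concavity gives $|N\varsigma_i+rw_i|^q\le N^q+qN^{q-1}r\varsigma_iw_i$ for $i\in J$. Therefore
\[
\|x'\|_q^q-\|x'+rw\|_q^q\ge\|x\|_q^q-\|x+rw\|_q^q+r^q\sum_{i\in J}|w_i|^q-qN^{q-1}r\,\varsigma^Tw .
\]
With probability at least $\frac12-o(1)$ over $(J,\varsigma)$, both (\ref{gain}) and $\varsigma^Tw\le0$ hold. In that case $\Psi_{x'}(w)\ge t$ for every $N\ge r$.

Now integrate over $G$ and let $N\to\infty$ with $n$ fixed, using Fatou's lemma. We obtain deterministic $N$, $J$, and $\varsigma$ such that
\[
P(\Psi_{x'},t)\ge\tfrac12P(\Psi_x,-t)-o(1).
\]
The error term does not depend on $x$, so (M) holds.

\begin{theorem}[Weak threshold, dependent coefficients]
Let $A$ be admissible, $0<q\le1$, and $\beta<\beta^{(q)}_{weak}(G)$. There is $c>0$ such that, for all large $n$, each given $k$-sparse vector is the unique solution of (\ref{lq}) with probability at least $1-e^{-cn}$. If $A$ is well conditioned, then $\beta^{(q)}_{weak}(A)=\beta^{(q)}_{weak}(G)$.
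\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:transfer} to the test functions $\Psi_x$.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have shown that the Gaussian recovery guarantees for $\ell_q$-minimization survive when the coefficients of each equation are dependent. Uniform integrability and a law of large numbers for quadratic forms suffice, for all three thresholds and up to their true values. The main step is Lemma \ref{lem:entropy}: this second-order hypothesis already confines the non-Gaussian behavior of a row to a set of subexponential complexity.

The results have limits. We compare thresholds and do not evaluate them. Equality requires a bound on the smallest singular value, which we verified only for log-concave rows. The rows must be independent, which excludes Toeplitz matrices. Rows sampled from a single orthogonal basis, such as the Hadamard basis, violate (Q) and would need a different argument.

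\end{document}
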